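\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{S\arabic{assumption}}
\numberwithin{equation}{section}

\title{Reciprocal Rematching Estimators for Average Treatment Effects\\ in Arbitrary Covariate Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Guarantees for matching estimators usually require a fixed number of covariates with a regular density. We show that a change in how matches are formed removes these conditions. A matching rule is unbiased in every randomized experiment if and only if its leave-one-out matrix is doubly stochastic. The closest such rule adds the treated unit to a pool of controls and rematches the whole pool. We average this rule over $M$ random pools and obtain bounds that hold for every sample size and every covariate distribution. The bias is a product of the matching discrepancies in the density ratio and in the outcome regression. With constant error variance, the expected conditional variance is at most $1+4/M$ times its semiparametric bound. As consequences, the estimator is minimax rate optimal over Lipschitz models of unrestricted dimension, and matching on two machine-learned scores is efficient under a product-rate condition, without regression correction. Nearest neighbour matching has none of these guarantees. We also give a single-match version that needs no subsampling. In a randomized experiment with $N_0$ controls, two treated units then share a match with probability at most $3/(N_0+2)$, and this bound is sharp.
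\end{abstract}

\noindent\textbf{Keywords:} Causal inference, double robustness, high-dimensional covariates, matching, semiparametric efficiency.

\section{Introduction}
Matching can be carried out whenever a distance between units is available, but its theory needs much more. Abadie and Imbens (2006, 2011) assume a fixed dimension, a convex support, a density bounded above and below, and strict overlap. Later work gives efficiency with a diverging number of matches (Lin, Ding and Han, 2023), the limiting variance (Chen and Han, 2024), normal approximation bounds (Shi et al., 2024), local polynomial corrections (Holzmann and Meister, 2024), unbounded supports (Viel, 2026) and matching without replacement (Jin, 2026). All of it concerns a fixed dimension and a regular covariate distribution. The finite-sample analyses of Kallus (2020) and Armstrong and Koles\'ar (2021) condition on the covariates, and their Lipschitz bias bounds are of first order in the matching distances.

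Regularity is hard to defend when there are many covariates, or when one matches on the output of a learning algorithm. Matching on estimated propensity and prognostic scores is a natural idea (Leacy and Stuart, 2014). Its theory provides convergence rates for sparse models (Antonelli et al., 2018) and limit distributions for parametric working models (Yang and Zhang, 2023).

Hui and Chan (2026) recently asked for a matching procedure that uses the controls more fully, so that the variance falls while the bias stays small even if the outcome model is wrong. Their proposal is a second round of matching, from the unused controls to the treated units. They compare variances for a scalar covariate and leave higher dimensions open.

This article shows that their aim can be met in every dimension, and in finite samples, by making the two directions of matching agree. We characterize the matching rules that never create bias in a randomized experiment and find the closest one. Our main results, Theorems \ref{thm:bias} and \ref{thm:var}, show that after subsampling this rule has a bias of product form and a variance close to the bound of Hahn (1998). The constants are numerical. Nothing is assumed about dimension, densities, support or ties, and overlap enters only through a second moment. In particular, matching on two arbitrary learned scores is efficient under the product-rate condition of double machine learning (Chernozhukov et al., 2018); see Theorem \ref{thm:ml}. To our knowledge, guarantees of this kind were not available for a matching estimator.

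Several ingredients have precedents. Rubin (1976) stressed that matching can increase bias, and Radovanovi\'c et al.\ (2010) studied the points that attract many nearest neighbours in high dimension. Doubly stochastic affinities are used by Landa et al.\ (2021). Optimal pairing of a pooled sample is the basis of the test of Rosenbaum (2005), and treating a new point symmetrically with the old ones is the device of conformal prediction (Vovk et al., 2005). Subsampled nearest neighbours are studied by Biau et al.\ (2010), and our Lemma \ref{lem:key} is close in spirit to the stability of bagging proved by Soloff et al.\ (2024). Biases of product form are known for series estimators (Newey and Robins, 2018).

\section{Background and setup}
We observe $N_0$ controls $(X_j,Y_j)$ and $N_1$ treated units $(Z_i,Y_i^1)$. The covariates $X_j$ and $Z_i$ lie in a space $\mathcal X$ and have laws $P_0$ and $P_1$. Put
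\[
r=\frac{dP_1}{dP_0},\qquad \mu(x)=E(Y_j\mid X_j=x),\qquad \epsilon_j=Y_j-\mu(X_j).
\]
The density ratio $r$ is proportional to the odds of treatment, and $r=1$ in a randomized experiment. We write $\|f\|$ for the norm of $L^2(P_0)$ and $|x|$ for the Euclidean norm. Assumption \ref{a:basic} of the supplement is in force throughout. Under it, the average treatment effect on the treated is $\tau^t=E\{Y_i^1-\mu(Z_i)\}$. Our benchmark is the infeasible estimator
\[
\tilde\tau^t=\frac1{N_1}\sum_i\{Y_i^1-\mu(Z_i)\}-\frac1{N_0}\sum_jr(X_j)\epsilon_j.
\]
Its variance,
\[
V=\frac{\var\{Y_1^1-\mu(Z_1)\}}{N_1}+\frac{E\{r(X_1)^2\epsilon_1^2\}}{N_0},
\]
is the two-sample form of the efficiency bound of Hahn (1998).

A matching estimator has the form
\begin{equation}\label{eq:est}
\hat\tau^t=\frac1{N_1}\sum_i(Y_i^1-\hat Y_i)=\frac1{N_1}\sum_iY_i^1-\sum_jw_jY_j,\qquad \hat Y_i=\sum_jW_{ij}Y_j,
\end{equation}
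where $W_{ij}\ge0$, $\sum_jW_{ij}=1$ and $w_j=\sum_iW_{ij}/N_1$. Simple matching averages the $M_0$ controls nearest to $Z_i$. Hui and Chan (2026) add each unused control to the matched set of its nearest treated unit. Simple matching can fail even when there is no confounding, and in high dimension the extra round does not repair it.

\begin{proposition}\label{prop:fail}
Let $N_1\ge2$.
\begin{enumerate}
\item Let $M_0\le N_0/2$ and $0<\delta\le1$. In some dimension there is a randomized experiment with outcomes in $[0,1]$, a $1$-Lipschitz $\mu$ and $E|X_1-X_2|^2\le\delta^2$, in which both estimators have bias at least $\delta/25$ and variance at least $1/(25M_0)$.
\item Let $M_0\le N_0/64$ and $0<e\le1/2$. There are a randomized experiment with outcomes in $[0,1]$ and a function $\hat\mu$ with $\|\hat\mu-\mu\|\le e$ such that simple matching on $(r,\hat\mu)$ has bias at least $e/2048$. This remains true after regression correction by $\hat\mu$.
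\end{enumerate}
\end{proposition}

In part 2 the propensity score is known exactly, yet the bias is of first order in the error of the outcome model.

\section{Reciprocal rematching estimators}
\subsection{Matching in both directions}
A \emph{rule} with pool size $s$ assigns to a query $z$ and a pool $x_1,\ldots,x_s$ a probability vector $\{p_j(z;x_1,\ldots,x_s)\}_{j=1}^s$. It must be measurable, and permuting the pool must permute the weights accordingly. The \emph{matched covariate} is $x_j$ with probability $p_j$.

Given $s+1$ points $x_0,\ldots,x_s$, let each in turn be the query and let the others be the pool. Write $\pi_{ab}$ for the weight that query $x_a$ gives to $x_b$, with $\pi_{aa}=0$. The rows of this leave-one-out matrix sum to one. We call the rule \emph{balanced} if the columns always sum to one, and \emph{reciprocal} if $\pi$ is always symmetric. A reciprocal rule gives each pair the same weight in both directions, and is therefore balanced.

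\begin{theorem}[Rules that create no bias]\label{thm:char}
Draw the pool independently from $P_0$ and the query from $P_1$, and let $Q$ be the law of the matched covariate. The following are equivalent.
\begin{enumerate}
\item For every $P_0$, we have $Q=P_0$ when $P_1=P_0$.
\item The rule is balanced.
\item For every $P_0$ and $r$, the law $Q$ has a density $g$ with respect to $P_0$, and $\int\varphi(g)\,dP_0\le\int\varphi(r)\,dP_0$ for every convex $\varphi:[0,\infty)\to\mathbb R$.
\end{enumerate}
\end{theorem}

Thus a rule that is unbiased in all randomized experiments also never increases the total variation, Kullback--Leibler or chi-squared divergence from $P_0$. In particular, $\|g\|\le\|r\|$.

\subsection{Main proposal}
Let $c\ge0$ be a symmetric measurable dissimilarity. Among the permutations $\sigma$ of $\{0,\ldots,s\}$ without fixed points, find those that minimize
\begin{equation}\label{eq:assign}
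\sum_{a=0}^sc(x_a,x_{\sigma(a)}),
\end{equation}
and let $\pi$ be the average of their permutation matrices. The inverse of a minimizer is a minimizer, so this rule is reciprocal. We call it \emph{reciprocal rematching}.

For example, take the points $0,2,3,5$ on the line with squared distance. Nearest neighbour matching has column sums $0,2,2,0$, so the outer points are never used. Reciprocal rematching joins $0$ with $2$ and $3$ with $5$.

For any rule, let $X$ be a query drawn from $P_0$, and let $X^*$ be its matched covariate in an independent pool from $P_0$. For a pseudometric $d$, put $\delta_s^2=E\min_{j\le s}d(X,X_j)^2$.

\begin{proposition}\label{prop:close}
For every $P_0$, reciprocal rematching minimizes $E\,c(X,X^*)$ among all balanced rules with pool size $s$. If $c=d^2$, then $E\,d(X,X^*)^2\le4\delta_s^2$.
\end{proposition}

Under $P_0$, balance therefore costs at most a factor of two in root mean square distance. The estimator applies the rule to random pools.

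\begin{algorithm}\label{alg}
Choose an integer $M$ with $2\le M\le N_0-1$, and put $s=\lfloor(N_0-1)/M\rfloor$.
\begin{description}
\item[Step 1 (Pooling).] For each treated unit, draw $M$ independent uniform subsets of $s$ controls.
\item[Step 2 (Rematching).] Add the treated unit to each of its pools, solve (\ref{eq:assign}), and record the row of $\pi$ that belongs to the treated unit. Controls outside the pool get weight zero.
\item[Step 3 (Estimation).] Let $(W_{ij})_j$ be the average of the $M$ rows of unit $i$, and compute (\ref{eq:est}).
\end{description}
\end{algorithm}

In Section \ref{sec:prop}, $\hat\tau^t$ denotes the output of Algorithm \ref{alg}. Where a theorem allows a more general rule, that rule replaces Step 2.

\begin{remark}\label{rem:ties}
Problem (\ref{eq:assign}) is a linear assignment problem and takes $O(s^3)$ operations. One need not list all minimizers. Give every unit an independent uniform label, regarded as part of its covariate. Run a solver on the units sorted by label, and average its solution with the inverse. Each pool then supplies one match or two half-matches, and all bounds below still hold.
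\end{remark}

\section{Finite-sample and asymptotic properties}\label{sec:prop}
\subsection{Decomposition and bias analysis}
The difference between the estimator and the benchmark is
\begin{equation}\label{eq:dec}
\hat\tau^t-\tilde\tau^t=B-\sum_j\Big\{w_j-\frac{r(X_j)}{N_0}\Big\}\epsilon_j,\qquad
B=\frac1{N_1}\sum_i\mu(Z_i)-\sum_jw_j\mu(X_j).
\end{equation}
Here $B$ is the conditional bias of Abadie and Imbens (2006). For a function $f$, define the matching discrepancy $\Delta f=f(X)-f(X^*)$. For a balanced rule both arguments have law $P_0$. Hence $\|\Delta f\|:=\{E(\Delta f)^2\}^{1/2}\le2\|f\|$.

\begin{theorem}[Conditional bias]\label{thm:bias}
Let the rule be reciprocal and let $r,\mu\in L^2(P_0)$. Then
\[
E(\hat\tau^t)-\tau^t=\tfrac12E(\Delta r\,\Delta\mu).
\]
Moreover, $B=B_1+B_2$, where
\[
E(B_1^2)\le E\Big[\Big\{\frac{r(X)}{N_1}+\frac{r(X)^2}{N_0}\Big\}(\Delta\mu)^2\Big],\qquad E|B_2|\le\tfrac12E|\Delta r\,\Delta\mu|.
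\]
\end{theorem}

The bias is small if matched units have either similar odds of treatment or similar expected outcomes. Suppose that $c=d^2$ and that $r$ and $\mu$ have Lipschitz constants $L_r$ and $L_\mu$. By Proposition \ref{prop:close}, the absolute bias of reciprocal rematching is then at most $2L_rL_\mu\delta_s^2$. It is of the order of the \emph{square} of the nearest neighbour distance in every metric space.

\subsection{Variance bound}
\begin{theorem}[Conditional variance]\label{thm:var}
Let the rule be balanced, let $r\in L^2(P_0)$, and let $g$ be as in Theorem \ref{thm:char}. Then $E(w_j\mid X_j)=g(X_j)/N_0$ and
\begin{equation}\label{eq:w}
E\sum_j\Big\{w_j-\frac{g(X_j)}{N_0}\Big\}^2\le\frac1M\Big(\frac2{N_1}+\frac{4\|r\|^2}{N_0}\Big).
\end{equation}
If the conditional variances of the outcomes are at most $\sigma^2$ in both groups, then
\begin{equation}\label{eq:var}
E\{\var(\hat\tau^t\mid\text{covariates, pools})\}\le\Big(1+\frac4M\Big)\sigma^2\Big(\frac1{N_1}+\frac{\|r\|^2}{N_0}\Big).
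\end{equation}
\end{theorem}

When the conditional variances equal $\sigma^2$, the quantity $\sigma^2(1/N_1+\|r\|^2/N_0)$ is exactly the part of $V$ that is due to outcome noise. The remaining part is due to variation in the conditional treatment effect.

\subsection{Consistency and minimax risk}
The next theorem bounds the whole estimation error and allows $V$ to be infinite. For $0<\delta\le1$, let $\mathcal P(\delta)$ consist of all models on Euclidean spaces, of any dimension, with outcomes in $[0,1]$, $r\le2$, $\delta_s\le\delta$, and $r$ and $\mu$ both $1$-Lipschitz on the support of $P_0$.

\begin{theorem}[Risk]\label{thm:risk}
Suppose Assumption \ref{a:bdd} holds.
\begin{enumerate}
\item For every reciprocal rule and every $h\in L^2(P_0)$,
\[
E|\hat\tau^t-\tau^t|\le N_1^{-1/2}+\|h\|N_0^{-1/2}+\int|r-h|\,dP_0+\tfrac12E|\Delta h\,\Delta\mu|.
\]
\item Reciprocal rematching with squared Euclidean distance has mean absolute error at most $N_1^{-1/2}+(2/N_0)^{1/2}+2\delta^2$ on $\mathcal P(\delta)$. Every estimator has worst-case mean absolute error at least $c_0(N_1^{-1/2}+N_0^{-1/2}+\delta^2)$ on this class, where $c_0>0$ is an absolute constant.
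\end{enumerate}
\end{theorem}

The example in Proposition \ref{prop:fail}.1 belongs to $\mathcal P(\delta)$, so the two earlier estimators miss this rate. Under weak overlap one may take $h=\min(r,t)$ in part 1 with the best $t$, although the estimator involves no trimming.

Part 1 also gives universal consistency. Fix a model on a complete separable metric space with a bounded metric $d$, use $c=d^2$, and let $N_1,s\to\infty$. Then $\delta_s\to0$, so $E|\Delta h|\to0$ for bounded Lipschitz $h$. These functions are dense in $L^1(P_0)$, and hence $E|\hat\tau^t-\tau^t|\to0$.

\subsection{Asymptotic normality and learned scores}
From here to the end of the section, the covariate space, the model and the rule may all change with the sample size.

\begin{theorem}[Efficiency]\label{thm:clt}
Suppose Assumptions \ref{a:bdd} and \ref{a:asy} hold and the rule is reciprocal. If
\[
M\to\infty,\qquad\|\Delta r\|+\|\Delta\mu\|\to0,\qquad N_1^{1/2}\|\Delta r\|\,\|\Delta\mu\|\to0,
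\]
then $\hat\tau^t-\tilde\tau^t=o_p(N_1^{-1/2})$ and $V^{-1/2}(\hat\tau^t-\tau^t)\to\mathrm N(0,1)$ in distribution.
\end{theorem}

Now let $\phi:\mathcal X\to[0,1]^2$ be fitted by any method on an independent sample. Fix $L<\infty$ and put
\[
e_r=\inf_h\|r-h\circ\phi\|,\qquad e_\mu=\inf_h\|\mu-h\circ\phi\|,
\]
where $h$ ranges over the $L$-Lipschitz functions. The main example is $\phi=(\hat r/\Gamma,\hat\mu)$, with $\hat r$ in $[0,\Gamma]$, $\hat\mu$ in $[0,1]$, and $\Gamma$ the bound on $r$ in Assumption \ref{a:asy}. With $L=\Gamma$ we then have $e_r\le\|\hat r-r\|$ and $e_\mu\le\|\hat\mu-\mu\|$.

\begin{theorem}[Matching on learned scores]\label{thm:ml}
Suppose Assumptions \ref{a:bdd} and \ref{a:asy} hold, and use reciprocal rematching with $c(x,x')=|\phi(x)-\phi(x')|^2$. Suppose that
\[
e_re_\mu=o_p(N_1^{-1/2}).
\]
Let $M\to\infty$ slowly enough that $M=o(N_0^{1/2})$ and $M^{1/2}(e_r+e_\mu)=o_p(1)$. Then the conclusions of Theorem \ref{thm:clt} hold.
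\end{theorem}

If both errors decay polynomially in $N_0$, then $M=\lceil\log N_0\rceil$ is admissible. The distribution of the fitted scores is unrestricted, and each imputed outcome remains a convex combination of observed outcomes. A separate sample is not needed. Split both groups into a fixed number of equal folds, match within each fold on scores fitted outside it, and average. The benchmarks of the folds average to $\tilde\tau^t$, so the conclusions persist.

\begin{remark}
For the average effect in the whole population, exchange the roles of the groups to obtain an estimator $\hat\tau^c$ of the effect on the controls, and take $(N_1\hat\tau^t+N_0\hat\tau^c)/(N_0+N_1)$. The same combination of the two benchmarks is the augmented inverse probability weighted estimator with the true regressions and propensity score $N_1r/(N_1r+N_0)$. Efficiency follows when the conditions above hold in both directions.
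\end{remark}

\subsection{Variance estimation}
For control $j$, let $\check Y_j$ be the imputed outcome obtained by using $X_j$ as the query, with $M$ pools of size $s$ drawn from the other controls. Define
\[
\hat V=\frac1{N_1^2}\sum_i(Y_i^1-\hat Y_i-\hat\tau^t)^2+\sum_jw_j^2(Y_j-\check Y_j)^2.
\]
\begin{theorem}\label{thm:vhat}
Under the conditions of Theorem \ref{thm:clt} or Theorem \ref{thm:ml}, $\hat V/V\to1$ in probability.
\end{theorem}

\section{A single match without subsampling}
Hui and Chan (2026) give particular attention to the use of one match. There is a reciprocal rule with exactly one match whose pool is the entire control group.

Let $N_0$ be odd, discarding one control if necessary. Add the treated unit to the controls, split these $N_0+1$ units into pairs of minimum total dissimilarity, and match the treated unit to its partner. Equivalently, let $\psi_j$ be the minimum cost of pairing the controls other than $j$. The match of $z$ is
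\[
J(z)=\arg\min_j\{c(z,X_j)+\psi_j\}.
\]
The $\psi_j$ are computed once, in polynomial time (Edmonds, 1965). Ties between pairings are broken by the secondary cost $\sum u_au_b$, where the sum is over pairs and the $u_a$ are the labels of Remark \ref{rem:ties}.

\begin{theorem}[Single match]\label{thm:single}
Let $r\le\Gamma$, and let $W_{ij}=1\{J(Z_i)=j\}$ in (\ref{eq:est}). For every covariate space and dissimilarity,
\[
\mathrm{pr}\{J(Z_1)=J(Z_2)\}\le\frac{3\Gamma^2}{N_0+2},\qquad E\sum_jw_j^2\le\frac1{N_1}+\frac{3\Gamma^2}{N_0+2}.
\]
The first bound is attained, with $\Gamma=1$, by a uniform scalar covariate and squared distance. Under Assumption \ref{a:bdd}, the bias equals $E(\Delta r\,\Delta\mu)/2$ and
\[
E|\hat\tau^t-\tau^t|\le N_1^{-1/2}+\Gamma\Big\{\frac3{2(N_0+2)}\Big\}^{1/2}+\tfrac12E|\Delta r\,\Delta\mu|,
\]
where $\Delta$ refers to this rule with $s=N_0$.
\end{theorem}

Geometric bounds on the reuse of nearest neighbours, such as the kissing number invoked by Hui and Chan (2026), grow exponentially with the dimension. The constant 3 comes instead from the odd cycles formed by optimal pairings.

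\section{Conclusion}
When the two directions of matching agree, the bias and variance of a matching estimator can be controlled without geometric conditions on the covariates. This is what permits efficient inference after matching on arbitrary learned scores.

The results have limits. Normality is proved only for $M\to\infty$. The minimax statement is a worst case over all dimensions, and better rates are possible in particular smooth models. We do not claim a smaller variance than simple matching in regular low-dimensional problems. Algorithm \ref{alg} solves $N_1M$ assignment problems, and its numerical performance has not been studied here.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Assumptions}
\begin{assumption}\label{a:basic}
The space $\mathcal X$ is standard Borel. The two groups are independent samples, each independent and identically distributed, with integrable potential outcomes. The law $P_1$ is absolutely continuous with respect to $P_0$. The untreated potential outcome has conditional mean $\mu$ in both groups. Pools and labels are drawn independently of the data.
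\end{assumption}
\begin{assumption}\label{a:bdd}
All outcomes lie in $[0,1]$.
\end{assumption}
\begin{assumption}\label{a:asy}
We have $N_1\to\infty$. For fixed positive constants $C$, $\Gamma$ and $v$, we have $N_1\le CN_0$, $r\le\Gamma$ and $N_1V\ge v$.
\end{assumption}

\section{Proofs}
We write $n=N_0$ and $m=N_1$. If $x_0,\ldots,x_s$ are independent with law $P_0$, exchangeability gives
\begin{equation}\label{eq:exch}
E\,F(X,X^*)=\frac1{s+1}E\sum_{a,b}\pi_{ab}F(x_a,x_b)=E\sum_b\pi_{b0}F(x_b,x_0)
\end{equation}
for nonnegative or integrable $F$. In particular, $(X,X^*)$ is exchangeable when the rule is reciprocal.

\subsection{Proof of Proposition \ref{prop:fail}}
\emph{Part 1.} In both groups let the covariate be $\delta Re_I\in\mathbb R^k$. Here $R$ is uniform on $[0,1]$, $I$ is independent and uniform on $\{1,\ldots,k\}$, and $e_I$ is a coordinate vector. Let the outcomes be Bernoulli with mean $\mu(x)=1/4+|x|/2$, so that their conditional variances are at least $3/16$. Then $E|X_1-X_2|^2\le2\delta^2/3$.

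Condition on the event that all units lie on different axes. This event is independent of the radii, and its probability tends to one as $k\to\infty$. On it, squared distances equal $\delta^2(R^2+R'^2)$. Every treated unit is therefore matched to the $M_0$ controls of smallest radius. The second round of Hui and Chan assigns all other controls to the treated unit of smallest radius, whose imputed outcome becomes the mean of all controls.

Let $\theta=0$ for simple matching and $\theta=1/m$ after the second round. Each of the $M_0$ selected controls has weight at least $(1-\theta)/M_0$, so the conditional variance is at least $3/(64M_0)$. The $j$th smallest of $n$ uniform variables has mean $j/(n+1)$, so the bias is
\[
(1-\theta)\frac\delta2\Big\{\frac12-\frac{M_0+1}{2(n+1)}\Big\}=(1-\theta)\frac{\delta(n-M_0)}{4(n+1)}\ge\frac\delta{24}.
\]
The estimators are bounded, so the stated bounds hold for large $k$.

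\emph{Part 2.} Let $K=\lfloor n/(64M_0)\rfloor$, so that $64M_0\le n/K\le128M_0$. Let $P_0=P_1$ consist of $K$ clusters of equal mass in $[0,1]$. Each cluster is made of two intervals with uniform mass: a heavy one with share $255/256$ and a light one with share $1/256$. The intervals are shorter than the gap between them, and the clusters are shorter than the gaps between clusters. Let $H$ be the union of the light intervals. Put $\hat\mu(x)=1/4+ex/2048$ and $\mu=\hat\mu+e1_H$, with Bernoulli outcomes. Matching on $(r,\hat\mu)$ is then matching on $x$.

A heavy interval contains on average at least $63M_0$ controls. By Chernoff's bound it contains fewer than $M_0$ with probability at most $\exp(-63/8)<1/1024$. Suppose this does not happen in the cluster of a given treated unit. If the unit lies in the heavy interval, it has no match in $H$. If it lies in the light interval, its matches in $H$ lie in that same interval, which contains on average at most $M_0/2$ controls.

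The expected share of matches in $H$ is thus at most $1/512+1/1024$, whereas $P_1(H)=1/256$. So $e1_H$ contributes at least $e/1024$ to the bias. The function $\hat\mu$ contributes at most $e/2048$ in absolute value, and nothing after regression correction.\qed

\subsection{Proof of Theorem \ref{thm:char}}
Statement 2 implies statement 1 by (\ref{eq:exch}). Conversely, assume statement 1. For bounded measurable $f$, the symmetric function
\[
G(x_0,\ldots,x_s)=\sum_b\Big(\sum_a\pi_{ab}-1\Big)f(x_b)
\]
has mean zero under every $P_0$. We use the completeness argument of Halmos (1946). Fix $x_0,\ldots,x_s$, and let $P_0$ range over the laws supported on these points. Then $E(G)$ is a homogeneous polynomial in the masses that vanishes on the simplex, so all its coefficients vanish. One coefficient is a positive multiple of $G(x_0,\ldots,x_s)$. Hence $G=0$.

Take for $f$ the indicator of $\{x_b\}$. The columns belonging to points equal to $x_b$ then have average sum one. Their sums are equal by permutation equivariance, which proves statement 2.

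Under statement 1, a change of measure for the query gives $\int f\,dQ=E\{r(X)f(X^*)\}=\int fg\,dP_0$, where
\begin{equation}\label{eq:g}
g(X^*)=E\{r(X)\mid X^*\}.
\end{equation}
Jensen's inequality gives statement 3. Finally, statement 3 with $r=1$ and $\varphi(t)=|t-1|$ gives statement 1.\qed

\subsection{Proof of Proposition \ref{prop:close}}
By Birkhoff's theorem, the matrix of a balanced rule is a mixture of permutation matrices. These have no fixed points because the diagonal is zero. Hence $\sum_{a,b}\pi_{ab}c(x_a,x_b)$ is at least the minimum of (\ref{eq:assign}), and (\ref{eq:exch}) gives the first claim.

Let $d_a=\min_{b\ne a}d(x_a,x_b)$. Join each point to one of its nearest neighbours, and keep a minimal subset of these edges that covers all points. By minimality every retained edge has an endpoint of degree one, so the edges form disjoint stars. Their squared lengths sum to at most $\sum_ad_a^2$.

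In a star with edge lengths $\ell_1,\ldots,\ell_t$, take the cycle from the centre through all the leaves and back. By the triangle inequality its cost is at most
\[
\ell_1^2+\sum_{q<t}(\ell_q+\ell_{q+1})^2+\ell_t^2\le4\sum_q\ell_q^2.
\]
These cycles form a permutation without fixed points of cost at most $4\sum_ad_a^2$. Now apply (\ref{eq:exch}) and $E(d_a^2)=\delta_s^2$.\qed

\subsection{A lemma on zero-sum statistics}
The following inequality takes the place of the geometric estimates used in the theory of simple matching.

\begin{lemma}\label{lem:key}
Let $\xi_0,\ldots,\xi_n$ be independent and identically distributed, and let $1\le s\le(n-1)/2$. Let $A=A(\xi_0;\xi_1,\ldots,\xi_s)$ be square integrable and symmetric in its last $s$ arguments. Suppose that
\begin{equation}\label{eq:zero}
\sum_{a=0}^sA(\xi_a;\xi_{\{0,\ldots,s\}\setminus\{a\}})=0\quad\text{almost surely}.
\end{equation}
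Put $T(\xi_1,\ldots,\xi_s)=E(A\mid\xi_1,\ldots,\xi_s)$ and $\alpha(\xi_0)=E(A\mid\xi_0)$. Let $U$ be the average of $T(\xi_S)$ over all $S\subset\{1,\ldots,n\}$ of size $s$. Then $E(U)=0$ and $E(U^2)\le E(A^2)/n$. Moreover, $U'=U+n^{-1}\sum_{j=1}^n\alpha(\xi_j)$ satisfies
\[
E(U'\mid\xi_j)=0,\qquad E(U'^2)\le\frac{2s}{n(n-1)}E(A^2).
\]
\end{lemma}

\begin{proof}
By symmetry, the Hoeffding decomposition of $A$ has the form
\[
A=\sum_{I\subset\{1,\ldots,s\}}T_{|I|}(\xi_I)+\sum_{I\subset\{1,\ldots,s\}}A_{|I|}(\xi_0;\xi_I),
\]
and the first sum is $T$. Orthogonality gives $\sum_l\binom slE(A_l^2)\le E(A^2)$.

Take the Hoeffding component of (\ref{eq:zero}) indexed by a set $I\subset\{0,\ldots,s\}$ of size $l\le s$. Each $a\notin I$ contributes $T_l(\xi_I)$, and each $a\in I$ contributes $A_{l-1}(\xi_a;\xi_{I\setminus\{a\}})$. Therefore
\[
(s+1-l)T_l(\xi_I)=-\sum_{a\in I}A_{l-1}(\xi_a;\xi_{I\setminus\{a\}}).
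\]
It follows that $T_0=0$, $T_1=-\alpha/s$ and $E(T_l^2)\le\{l/(s+1-l)\}^2E(A_{l-1}^2)$.

A given set of size $l$ lies in a fraction $\binom sl/\binom nl$ of the sets $S$. So $U$ is the orthogonal sum, over $1\le l\le s$, of
\[
U_l=\frac{\binom sl}{\binom nl}\sum_{I\subset\{1,\ldots,n\},\,|I|=l}T_l(\xi_I).
\]
Here $U_1=-n^{-1}\sum_j\alpha(\xi_j)$ and $U'=\sum_{l\ge2}U_l$. Since $\binom sl\,l/(s+1-l)=\binom s{l-1}$,
\[
E(U_l^2)=\frac{\binom sl^2}{\binom nl}E(T_l^2)\le t_l\binom s{l-1}E(A_{l-1}^2),\qquad t_l=\frac{\binom s{l-1}}{\binom nl}.
\]
Now $t_1=1/n$, $t_2=2s/\{n(n-1)\}$ and
\[
\frac{t_{l+1}}{t_l}=\frac{l+1}l\cdot\frac{s+1-l}{n-l}\le\frac{2s}{n-1}\le1.
\]
Summing over $l\ge1$ and over $l\ge2$ gives the two bounds.
\end{proof}

For a reciprocal rule, condition (\ref{eq:zero}) holds for
\begin{equation}\label{eq:anti}
A=\sum_b\pi_{0b}\,\kappa(\xi_0,\xi_b)\quad\text{whenever}\quad\kappa(\xi,\xi')=-\kappa(\xi',\xi).
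\end{equation}
Here $\xi_a$ consists of the covariate $x_a$ and possibly other variables. By Jensen's inequality, $E(A^2)\le E\sum_b\pi_{0b}\kappa(\xi_0,\xi_b)^2$.

\subsection{Proof of Theorem \ref{thm:bias}}
Let $\mathcal C=(X_1,\ldots,X_n)$. Given $\mathcal C$, the variable $B$ is the mean of the $m$ independent and identically distributed terms $\sum_jW_{ij}\{\mu(Z_i)-\mu(X_j)\}$. Jensen's inequality gives
\[
E\{B-E(B\mid\mathcal C)\}^2\le E\{r(X)(\Delta\mu)^2\}/m.
\]
Also,
\begin{equation}\label{eq:cond}
E(B\mid\mathcal C)=\binom ns^{-1}\sum_S\int\sum_{j\in S}p_j(z;X_S)\,r(z)\{\mu(z)-\mu(X_j)\}\,dP_0(z).
\end{equation}
Write
\[
r(z)\{\mu(z)-\mu(x)\}=\tfrac12\{r(z)-r(x)\}\{\mu(z)-\mu(x)\}+\kappa(z,x),
\]
where $\kappa(z,x)=\{r(z)+r(x)\}\{\mu(z)-\mu(x)\}/2$ is antisymmetric. Let $B_2$ and $U$ be the contributions of these two terms to (\ref{eq:cond}). Both are integrable because $r,\mu\in L^2(P_0)$. We have $E(B_2)=E(\Delta r\,\Delta\mu)/2$ and $E|B_2|\le E|\Delta r\,\Delta\mu|/2$, and $E(U)=0$ by exchangeability. Since $E(\hat\tau^t)-\tau^t=E(B)$, the bias formula follows.

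Put $B_1=B-E(B\mid\mathcal C)+U$. We may assume that the claimed bound on $E(B_1^2)$ is finite. Lemma \ref{lem:key}, (\ref{eq:anti}) and exchangeability give
\[
nE(U^2)\le E\,\kappa(X,X^*)^2\le E\{r(X)^2(\Delta\mu)^2\}.
\]
As $U$ is a function of $\mathcal C$, it is uncorrelated with $B-E(B\mid\mathcal C)$. Adding the two bounds completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:var}}
Put $\bar w_j=E(w_j\mid\mathcal C)$. Given $Z_i$ and $\mathcal C$, the vector $(W_{ij})_j$ is the mean of $M$ independent probability vectors. Their common expectation is a probability vector with entries at most $s/n$, because a control gets no weight unless it is in the pool. Hence
\begin{equation}\label{eq:W}
E\sum_jW_{ij}^2\le\frac1M+\frac sn\le\frac2M.
\end{equation}
The vectors of different treated units are independent given $\mathcal C$. Thus $E\sum_j(w_j-\bar w_j)^2\le2/(Mm)$.

To bound $\bar w$, let $\xi_a=(x_a,\eta_a)$, where $x_a$ has law $P_0$ and $\eta_a$ is an independent random sign. Define
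\[
A=r(x_0)\sum_b\pi_{0b}\eta_b-\eta_0\sum_b\pi_{b0}r(x_b).
\]
The sum in (\ref{eq:zero}) is $\sum_{a,b}r(x_a)\pi_{ab}\eta_b-\sum_{a,b}\eta_a\pi_{ba}r(x_b)=0$. Both rows and columns of $\pi$ are probability vectors, so Jensen's inequality and (\ref{eq:exch}) give
\[
E(A^2)=E\Big\{r(x_0)^2\sum_b\pi_{0b}^2\Big\}+E\Big\{\sum_b\pi_{b0}r(x_b)\Big\}^2\le2\|r\|^2.
\]
Integrating out $\xi_0$ removes the second term of $A$, so $U=\sum_j\bar w_j\eta_j$. Integrating out the other arguments removes the first term. By (\ref{eq:exch}) and (\ref{eq:g}), what remains is $\alpha(\xi_0)=-\eta_0g(x_0)$. Consequently
\[
U'=\sum_j\{\bar w_j-g(X_j)/n\}\eta_j.
\]
Lemma \ref{lem:key} now gives $E(\bar w_j\mid X_j)=g(X_j)/n$ and
\[
E\sum_j\Big\{\bar w_j-\frac{g(X_j)}n\Big\}^2=E(U'^2)\le\frac{4s\|r\|^2}{n(n-1)}\le\frac{4\|r\|^2}{Mn}.
\]
Adding the two orthogonal contributions proves (\ref{eq:w}).

Because $E(w_j\mid X_j)=g(X_j)/n$, every $h\in L^2(P_0)$ satisfies
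\begin{equation}\label{eq:h}
E\sum_j\Big\{w_j-\frac{h(X_j)}n\Big\}^2\le\frac{\|g-h\|^2}n+\frac1M\Big(\frac2m+\frac{4\|r\|^2}n\Big).
\end{equation}
The conditional variance is at most $\sigma^2(1/m+\sum_jw_j^2)$. Taking $h=0$ and using $\|g\|\le\|r\|$ gives (\ref{eq:var}).\qed

\subsection{Proof of Theorem \ref{thm:risk}}
\emph{Part 1.} Let $\mathcal D$ denote the covariates and outcomes of the controls. Given $\mathcal D$, the estimator is a mean of $m$ independent terms in $[-1,1]$. Hence $E|\hat\tau^t-E(\hat\tau^t\mid\mathcal D)|\le m^{-1/2}$. Moreover,
\[
E(\hat\tau^t\mid\mathcal D)-\tau^t=\int Fr\,dP_0,\qquad F(z)=\binom ns^{-1}\sum_S\sum_{j\in S}p_j(z;X_S)\{\mu(z)-Y_j\}.
\]
Since $|F|\le1$, replacing $r$ by $h$ changes the integral by at most $\int|r-h|\,dP_0$.

Let $\xi=(x,y)$ follow the law of a control. Abbreviate $h=h(x)$, $\mu=\mu(x)$ and $\epsilon=y-\mu$, and use primes for $\xi'$. The function
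\begin{equation}\label{eq:kappa}
\kappa(\xi,\xi')=\tfrac12(h+h')(\mu-\mu')-h\epsilon'+h'\epsilon
\end{equation}
is antisymmetric, and
\[
h\,(\mu-y')=\kappa(\xi,\xi')+\tfrac12(h-h')(\mu-\mu')-h'\epsilon.
\]
Weight this identity by the rule, integrate over the query $\xi$, and average over pools. The last term disappears because the rule does not use outcomes. Thus $\int Fh\,dP_0$ is the statistic $U$ associated with (\ref{eq:anti}), plus a term of mean absolute value at most $E|\Delta h\,\Delta\mu|/2$.

Given all covariates, $\epsilon$ and $\epsilon'$ are independent and centred, with variances at most $\mu(1-\mu)$ and $\mu'(1-\mu')$. By exchangeability, the mean of $\kappa^2$ over the matched pair is at most
\[
E[h^2\{(\mu-\mu')^2+2\mu'(1-\mu')\}]\le\|h\|^2,
\]
where we used $(\mu-\mu')^2\le\mu'^2+(1-\mu')^2$. Lemma \ref{lem:key} gives $E|U|\le\|h\|n^{-1/2}$.

\emph{Part 2.} For the upper bound take $h=r$, note that $\|r\|^2\le2$, and apply Proposition \ref{prop:close}.

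For the lower bound, first let the covariate be constant. In the group of size $N\in\{m,n\}$, compare Bernoulli outcomes with means $1/2$ and $1/2+1/(4N^{1/2})$. The Kullback--Leibler divergence between the two data laws is at most $1/4$. Le Cam's two-point bound therefore gives a risk of at least an absolute constant times $N^{-1/2}$.

The term $\delta^2$ comes from a mixture construction of the type used by Robins et al.\ (2009). Let $K$ be even, and let $P_0$ be uniform on the $K$ vertices of a regular simplex with edge length $\delta$. Let $\omega$ be a uniformly random assignment of signs to the vertices with sum zero. Put
\[
r=1+\delta\omega/2,\qquad\mu_\pm=1/2\pm\delta\omega/2,
\]
with Bernoulli control outcomes and $Y_i^1=0$. These models lie in $\mathcal P(\delta)$ and have $\tau^t=-1/2\mp\delta^2/4$.

Take as reference law uniform covariates with fair Bernoulli control outcomes. The two mixtures have densities
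\[
E_\omega\prod_i\{1+\delta\omega(Z_i)/2\}\prod_j\{1\pm(2Y_j-1)\delta\omega(X_j)\}.
\]
Let $K\to\infty$ with $m$ and $n$ fixed. Under the reference law the covariates are distinct with probability tending to one. The signs at $m+n$ distinct vertices converge to independent signs, so both densities tend to one uniformly on that event. The total variation distance between the mixtures thus tends to zero, and the worst-case risk is at least $\delta^2/4$. The maximum of the three lower bounds is at least their average.\qed

\subsection{Proof of Theorem \ref{thm:clt}}
Theorem \ref{thm:bias} gives $mE(B_1^2)\le(\Gamma+C\Gamma^2)\|\Delta\mu\|^2\to0$ and $m^{1/2}E|B_2|\to0$. By (\ref{eq:g}), $\|g-r\|\le\|\Delta r\|$. Since $\|r\|^2\le\Gamma$, inequality (\ref{eq:h}) with $h=r$ yields
\begin{equation}\label{eq:wr}
mE\sum_j\{w_j-r(X_j)/n\}^2\le C\|\Delta r\|^2+(2+4C\Gamma)/M\to0.
\end{equation}
Given the covariates and pools, the $\epsilon_j$ are independent, centred and bounded by one. So (\ref{eq:dec}) is $o_p(m^{-1/2})$. Finally, $\tilde\tau^t-\tau^t$ is a sum of independent centred terms that are uniformly $O(1/m)$, with total variance $V\ge v/m$. Lindeberg's theorem applies.\qed

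\subsection{Proof of Theorem \ref{thm:ml}}
Condition on $\phi$, and put $d(x,x')=|\phi(x)-\phi(x')|$. Consider $s+1$ points of the unit square with nearest neighbour distances $d_a$. The open discs of radii $d_a/2$ around them are disjoint and lie in a square of side $1+\sqrt2$. Comparing areas gives $\sum_ad_a^2\le8$. Hence $\delta_s^2\le8/(s+1)\le8M/n$.

For an $L$-Lipschitz $h$, Proposition \ref{prop:close} gives
\[
\|\Delta r\|\le\|\Delta(r-h\circ\phi)\|+\|\Delta(h\circ\phi)\|\le2\|r-h\circ\phi\|+2L\delta_s.
\]
The same holds for $\mu$. Therefore
\[
\|\Delta r\|\le2e_r+6L(M/n)^{1/2},\qquad\|\Delta\mu\|\le2e_\mu+6L(M/n)^{1/2}.
\]
Both bounds tend to zero in probability. Because $m\le Cn$, their product multiplied by $m^{1/2}$ is at most a constant times
\[
m^{1/2}e_re_\mu+M^{1/2}(e_r+e_\mu)+Mn^{-1/2}=o_p(1).
\]
The bounds in the proof of Theorem \ref{thm:clt} hold conditionally on $\phi$, and $\tilde\tau^t$ does not depend on $\phi$. The conditional Markov inequality completes the proof.\qed

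\subsection{Proof of Theorem \ref{thm:vhat}}
For Theorem \ref{thm:ml}, argue conditionally on $\phi$. Split each imputed outcome into its regression part and its noise part. Inequality (\ref{eq:W}) also holds for a control query, because $s/(n-1)\le1/M$. Together with Jensen's inequality it gives
\[
E\{\hat Y_i-\mu(Z_i)\}^2\le\Gamma\|\Delta\mu\|^2+\frac2M,\qquad E\{\check Y_j-\mu(X_j)\}^2\le\|\Delta\mu\|^2+\frac2M.
\]
Both bounds tend to zero. With (\ref{eq:wr}), it follows that
\[
m\sum_j\Big\{w_j(Y_j-\check Y_j)-\frac{r(X_j)\epsilon_j}n\Big\}^2\le2m\sum_j\Big\{w_j-\frac{r(X_j)}n\Big\}^2+\frac{2\Gamma^2m}{n^2}\sum_j\{\check Y_j-\mu(X_j)\}^2=o_p(1).
\]
The Cauchy--Schwarz inequality and the consistency of $\hat\tau^t$ now give
\[
m\hat V=\frac1m\sum_i\{Y_i^1-\mu(Z_i)-\tau^t\}^2+\frac m{n^2}\sum_jr(X_j)^2\epsilon_j^2+o_p(1).
\]
The summands are bounded, so Chebyshev's inequality gives $m\hat V=mV+o_p(1)$. Since $mV\ge v$, the claim follows.\qed

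\subsection{Proof of Theorem \ref{thm:single}}
A deterministic inequality replaces Lemma \ref{lem:key}. Its proof uses the blossom contraction of Edmonds (1965). The structure of the optimal pairings that omit one vertex is known (Cygan et al., 2015), and we derive the part that we need.

\begin{lemma}\label{lem:blossom}
Let $\mathcal V$ be a set of odd size with symmetric real costs $c$. Suppose that for each $v\in\mathcal V$ the set $\mathcal V\setminus\{v\}$ has a unique pairing $\cM_v$ of minimum cost. Write $\cM_v(u)$ for the partner of $u$. Then every antisymmetric $\kappa$ with values in a Euclidean space satisfies
\[
\Phi(\mathcal V):=\sum_{u\ne v}\big\langle\kappa(u,\cM_v(u)),\,\kappa(v,\cM_u(v))\big\rangle\le\tfrac32(|\mathcal V|-1)\max|\kappa|^2,
\]
where the sum is over ordered pairs.
\end{lemma}

\begin{proof}
We use induction on $|\mathcal V|$; for one point the sum is empty. Write $c(\cdot)$ also for the total cost of a set of edges, and put $\psi_v=c(\cM_v)$.

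\emph{Step 1: paths.} For $u\ne v$, the symmetric difference $\cM_u\triangle\cM_v$ consists of an alternating path of even length from $u$ to $v$, and possibly alternating cycles. Exchanging edges along a cycle would change both pairings without changing the sum of their costs, contrary to uniqueness. So there is only the path.

\emph{Step 2: an odd cycle.} Choose $u\ne v$ to minimize $\psi_u+\psi_v+c(u,v)$. Their path and the edge $uv$ form an odd cycle $O$, and $H=\cM_u\cap\cM_v$ pairs the points outside $O$. For $x\in O$, let $O_x$ be the pairing of $O\setminus\{x\}$ by edges of the cycle. If $x$ and $y$ are adjacent on $O$, then $O_x$, $O_y$ and the edge $xy$ partition the edges of $O$. Thus
\[
c(O_x\cup H)+c(O_y\cup H)+c(x,y)=\psi_u+\psi_v+c(u,v)\le\psi_x+\psi_y+c(x,y).
\]
The first two terms are at least $\psi_x$ and $\psi_y$, so equality holds. Hence $\cM_x=O_x\cup H$ for every $x\in O$.

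\emph{Step 3: points outside the cycle.} Let $w\notin O$. Follow $\cM_w\triangle\cM_u$ from $w$ until it first meets $O$, say at $x$. Every edge of this segment has an endpoint outside $O$, and $\cM_u$ and $\cM_x$ contain the same edges of that kind. The segment therefore lies in $\cM_w\triangle\cM_x$. By Step 1 it is the whole of that set. So $\cM_w$ contains $O_x$ and pairs $x$ with a point outside $O$.

\emph{Step 4: contraction.} Replace $O$ by one point $*$ to obtain $\mathcal V'$. For $w\notin O$, let $x(w)$ minimize $c(w,x)+c(O_x)$ over $x\in O$. Let $c(w,*)$ be this minimum, and put $\kappa(w,*)=-\kappa(*,w)=\kappa(w,x(w))$.

Each pairing of $\mathcal V'\setminus\{w\}$ lifts to a pairing of $\mathcal V\setminus\{w\}$ of equal cost, and distinct pairings have distinct lifts. By Step 3 and uniqueness, $\cM_w$ is such a lift. Its image is thus the unique optimal pairing of $\mathcal V'\setminus\{w\}$. By Step 2, $H$ is the unique optimal pairing of $\mathcal V'\setminus\{*\}$. The induction hypothesis applies to $\mathcal V'$.

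\emph{Step 5: the sum.} Terms of $\Phi$ with both points outside $O$ are unchanged by the contraction. Next fix $w\notin O$ and sum the terms indexed by $(x,w)$ over $x\in O$. The factor $\kappa(w,\cM_x(w))$ does not depend on $x$, by Step 2. In $\sum_{x\in O}\kappa(x,\cM_w(x))$ the edges inside $O$ cancel by antisymmetry, and only the edge leaving $O$ remains. These terms therefore add up to the term $(*,w)$ of $\Phi(\mathcal V')$. The same holds with the order reversed.

It remains to sum over pairs inside $O$. Label its points cyclically by the residues modulo $\ell=|O|$, and put $\kappa_t=\kappa(t,t+1)$. For $x\ne y$, exactly one of $x-y$ and $y-x$ has an odd representative in $\{1,\ldots,\ell-1\}$. If it is $x-y$, then $\cM_y(x)=x+1$ and $\cM_x(y)=y-1$, so the term equals $-\langle\kappa_x,\kappa_{y-1}\rangle$. The difference $(y-1)-x$ then runs through $1,3,\ldots,\ell-2$. Each unordered pair of distinct edges thus arises from exactly one unordered pair of points. Hence
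\[
\Phi(\mathcal V)=\Phi(\mathcal V')+\sum_t|\kappa_t|^2-\Big|\sum_t\kappa_t\Big|^2\le\Phi(\mathcal V')+\ell\max|\kappa|^2.
\]
Since $\ell\le3(\ell-1)/2$ and $|\mathcal V'|=|\mathcal V|-(\ell-1)$, the induction is complete.
\end{proof}

Let $\mathcal V$ consist of the $n$ controls and two independent queries, all drawn from the law of a control. Distinct pairings have distinct secondary costs almost surely. Tie-breaking on $\mathcal V$ therefore amounts to adding a sufficiently small multiple of $u_au_b$ to each cost, and Lemma \ref{lem:blossom} applies. The match of either query is its partner in the optimal pairing that omits the other query. By exchangeability, the term of $\Phi(\mathcal V)$ belonging to the two queries has mean
\begin{equation}\label{eq:two}
\frac{E\,\Phi(\mathcal V)}{(n+2)(n+1)}\le\frac{3\sup|\kappa|^2}{2(n+2)}.
\end{equation}

First take $\kappa(u,v)=e_u-e_v\in\mathbb R^{\mathcal V}$, so that $|\kappa|^2=2$. That term is then the indicator that the queries share a match. This event thus has probability at most $3/(n+2)$. Drawing the queries from $P_1$ multiplies the probability by at most $\Gamma^2$. The second bound follows from $E\sum_jw_j^2=1/m+(1-1/m)\,\mathrm{pr}\{J(Z_1)=J(Z_2)\}$.

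For uniform covariates on $[0,1]$ with squared distance, the optimal pairing joins consecutive order statistics. A query is therefore matched to the adjacent control of odd rank. Each of these $(n+1)/2$ controls attracts two spacings, whose sum has second moment $6/\{(n+1)(n+2)\}$. The probability of a shared match is exactly $3/(n+2)$.

The rule is reciprocal, so the bias is $E\{r(X)\Delta\mu\}=E(\Delta r\,\Delta\mu)/2$. For the risk, repeat the proof of Theorem \ref{thm:risk}.1 with $h=r$ and the single pool of all controls. Only the bound on $U$ changes. With $\bar\mu=(\mu+\mu')/2$, the function (\ref{eq:kappa}) is
\[
\kappa=r'(y-\bar\mu)+r(\bar\mu-y')\le\Gamma(1-\bar\mu)+\Gamma\bar\mu=\Gamma,
\]
so $|\kappa|\le\Gamma$ by antisymmetry. The statistic $U$ is the conditional mean, given the controls, of $\kappa$ evaluated at a query and its match. The two queries are conditionally independent, so $E(U^2)$ equals the left side of (\ref{eq:two}). This gives the stated bound.\qed

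\section{Results from earlier work}
Apart from standard inequalities and limit theorems, the proofs use two classical results.

\emph{Birkhoff's theorem.} Every doubly stochastic matrix is a convex combination of permutation matrices.

\emph{Hoeffding's decomposition} (van der Vaart, 1998, Section 11.4). A square integrable function of finitely many independent variables can be written, uniquely up to null sets, as $\sum_IF_I$. Here $F_I$ depends only on the variables indexed by $I$, and it vanishes when any one of them is integrated out. The components are orthogonal.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. \emph{Journal of Business \& Economic Statistics} 29, 1--11.

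Antonelli, J., Cefalu, M., Palmer, N. and Agniel, D. (2018). Doubly robust matching estimators for high dimensional confounding adjustment. \emph{Biometrics} 74, 1171--1179.

Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 1141--1177.

Biau, G., C\'erou, F. and Guyader, A. (2010). On the rate of convergence of the bagged nearest neighbor estimate. \emph{Journal of Machine Learning Research} 11, 687--712.

Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

Cygan, M., Gabow, H. N. and Sankowski, P. (2015). Algorithmic applications of Baur--Strassen's theorem: shortest cycles, diameter, and matchings. \emph{Journal of the ACM} 62.

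Edmonds, J. (1965). Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal of Research of the National Bureau of Standards} 69B, 125--130.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.

Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17, 34--43.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Hui, L. L. and Chan, K. W. (2026). Rematching estimators for average treatment effects. arXiv:2610.30560.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{Journal of Machine Learning Research} 21.

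Landa, B., Coifman, R. R. and Kluger, Y. (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. \emph{SIAM Journal on Mathematics of Data Science} 3, 388--413.

Leacy, F. P. and Stuart, E. A. (2014). On the joint use of propensity and prognostic scores in estimation of the average treatment effect on the treated: a simulation study. \emph{Statistics in Medicine} 33, 3488--3508.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Radovanovi\'c, M., Nanopoulos, A. and Ivanovi\'c, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \emph{Journal of Machine Learning Research} 11, 2487--2531.

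Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. \emph{Journal of the Royal Statistical Society B} 67, 515--530.

Rubin, D. B. (1976). Multivariate matching methods that are equal percent bias reducing, I: some examples. \emph{Biometrics} 32, 109--120.

Shi, Z., Bhattacharjee, C., Balasubramanian, K. and Polonik, W. (2024). Gaussian and bootstrap approximation for matching-based average treatment effect estimators. arXiv:2412.17181.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research} 25.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.

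Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.

Yang, S. and Zhang, Y. (2023). Multiply robust matching estimators of average and quantile treatment effects. \emph{Scandinavian Journal of Statistics} 50, 235--265.

\endgroup
\end{document}
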